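# Recruiting Instead of Screening in Differentially Private Federated Learning: A Sharp Multidimensional Bulow–Klemperer Theorem for Log-Concave Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Contracts for differentially private federated learning usually sort the data owners by one number that combines their computation, communication, and privacy costs. Sorting fails once tasks differ in both data size and privacy budget. We study a model owner who must assign a fixed list of $K$ tasks to distinct data owners, whose private cost vectors are independent and identically distributed with finite mean. We prove that every such market has the same expected optimal cost and the same expected Vickrey–Clarke–Groves (VCG) payment, at every population size, as a single market with identical tasks and scalar costs. The reduction rests on an exact law: in the absence of ties, the population shares that would choose the items of a VCG menu are Dirichlet distributed, whatever the cost distribution. We then determine how many recruits make up for not knowing the costs. If the cost vector is log-concave, the VCG auction among $N$ owners pays in expectation no more than the complete-information cost of $n\ge K$ owners whenever $\frac1{n+1}+\cdots+\frac1N\ge1$. Thus $\lceil en\rceil+2$ owners suffice, for any number of tasks and cost components. The threshold is best possible for every $K$ and $n$, even among mechanisms that know the distribution.**

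***Index Terms*—Competition complexity, differential privacy, federated learning, multidimensional contract, random assignment.**

## I. Introduction

In differentially private federated learning (DPFL), a data owner spends energy on training and transmission and accepts some privacy risk. Only she knows what these cost her. Wu *et al.* [1] model the three costs and design a contract for the model owner. Because all their tasks share one privacy budget, the costs combine into a single marginal cost of data, by which the owners can be sorted. Their simulations indicate that the model owner then does nearly as well as under complete information.

This leaves two questions. Does any one-dimensional description survive when the privacy budget varies across tasks? And how much is complete information actually worth?

There are three difficulties. First, an owner with cheap computation and sensitive data cannot be ranked against an owner with the opposite traits. Second, optimal multidimensional contracts are complicated and depend on the details of the cost distribution [2], [3]. Third, the owners compete for the tasks jointly, so even the complete-information cost is the value of a random assignment problem with dependent entries.

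We answer both questions for a model owner who fixes a list of tasks in advance and lets statistically identical owners compete for them. This differs from [1], where every owner is hired and her data size is optimized. Following Bulow and Klemperer [4], we measure the worth of information by the number of recruits that replace it. Our contributions are the following.

1) We find the exact law of the menu that the VCG auction offers to an owner. For every cost distribution without ties, its take-up shares are Dirichlet distributed (Theorem 1). This gives a formula for the expected cost of every random assignment problem with independent and identically distributed (iid) integrable rows (Theorem 2).
2) We show that every market in our model has a unique equivalent scalar market, with the same expected cost and VCG payment for all numbers of owners (Theorem 3).
3) For log-concave cost vectors, we prove that the VCG auction with about $en$ owners pays no more, in expectation, than a fully informed buyer facing $n$ owners (Theorem 4). We find the exact threshold and show that no incentive compatible, individually rational mechanism has a smaller one (Theorem 5). If the three cost parameters of [1] are uniform on a convex body, the factor $e$ improves to $64/27$.

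Section II reviews earlier work and Section III sets up the model. Section IV gives the reduction to one dimension, and Section V the recruiting theorem. Section VI evaluates the formulas and Section VII concludes. The longer proofs are in the appendices.

## II. Related Works

### A. Multidimensional Contracts for Federated Learning

The contracts in [1], [5], and [6] handle several private costs by ordering the types along an auxiliary scalar. That step needs a special cost structure. Our scalar market exists for every cost structure. It reproduces expected totals and does not assign a score to each owner.

### B. Competition as a Substitute for Information

Bulow and Klemperer [4] showed that, for one item and regular values, one extra bidder is worth more than an optimal reserve price. Extensions to several different items [7]–[9] assume independent item values and compare with the optimal revenue. Babaioff *et al.* [10] obtain sharp bounds against that benchmark for identical items.

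Our benchmark, complete information, is stronger. For single-parameter bidders with monotone hazard rates, optimal revenue is within a factor $e$ of it in downward-closed environments [11], [12]. Related constants appear in [13]. For identical tasks, the log-concave case of Theorem 4 follows from the classical monotonicity of normalized spacings [14]. The closest multi-item work we know is that of Beyhaghi *et al.* [15]. They show that linearly many extra bidders suffice for additive bidders with strongly regular values, in some cases against optimal welfare. There each item can be sold separately, which is impossible when an owner takes only one task. We know of no earlier sharp threshold for assignment markets with different tasks and correlated costs.

Our use of Brunn–Minkowski inequalities on choice regions follows Caplin and Nalebuff [16]. Lemma 3 is a form of displacement convexity in the sense of McCann [17].

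### C. Random Assignment

Exact expected costs are known for independent exponential entries [18], [19]. The proof in [19] studies the same deleted-column costs $T_k$ that we use. With two options, Theorem 1 is the beta law for the coverage of an order statistic [20]. Dirichlet laws also occur in Dempster's random polytopes [21], which correspond to one particular cost distribution. Hsu *et al.* [22] bound how well equilibrium prices generalize to new agents.

Lemma 2 belongs to a known family of bijections between trees of optimal matchings and lattice points of a simplex [23]–[25]. We prove it directly and claim no novelty for its combinatorial content. To our knowledge, its probabilistic consequences, Theorems 1–3, are new in this generality.

## III. System Model

### A. Tasks and Costs

The model owner publishes $K$ tasks, with repetitions allowed. Task $k$ specifies a data size $D_k$ and a privacy budget $\epsilon_k$. In the model of [1], an owner with computation, communication, and privacy parameters $(\theta,\tau,v)$ has cost

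$$c_k=\zeta+(\theta-\tau)D_k+v\,\frac{\epsilon_kD_k}{\epsilon_{\max}},\tag{1}$$

where $\zeta$ and $\epsilon_{\max}$ are constants. When the $\epsilon_k$ differ, these costs are in general not functions of one scalar. Our results do not need the form (1). We write $c=(c_1,\dots,c_K)$, and treat staying out as option $0$, with $c_0=0$.

*Assumption 1 (Population):* The owners' cost vectors are iid with a law $\mu$ of finite mean. An owner's utility is her reward minus her cost.

*Assumption 2 (Fixed List):* The list is chosen before costs are observed. Every task must be performed, each by a different owner, and performance is verifiable.

As in [1], the value of the trained model depends on the tasks and not on who performs them. Given the list, the model owner therefore minimizes payments.

Let $C(n)$ be the expected least total cost of assigning the tasks among $n\ge K$ owners. This is what a fully informed model owner pays. No individually rational mechanism with $n$ owners pays less in expectation.

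### B. Contracts

The following definitions apply to any finite set of options. A *menu* $r$ offers reward $r_k$ for option $k$. The choice regions and take-up shares are

$$A_k(r)=\{c:\ r_k-c_k>r_l-c_l\ \text{ for all } l\ne k\},\qquad q_k(r)=\mu(A_k(r)).$$

Adding a constant to all rewards changes neither. We call $\mu$ *tie-free* if $c_k-c_l$ has no atoms whenever $k\neq l$.

For a probability vector $q$ on the options, define

$$\Phi(q)=\inf\{\mathbb E\,c_J:\ c\sim\mu,\ J\sim q\},\tag{2}$$

where the infimum is over all joint laws. This is the least cost per owner of filling the quotas $q$ in an infinite population.

*Lemma 1:* The function $\Phi$ is convex and continuous. If $\mu$ is tie-free, then every $q$ with positive entries equals $q(r)$ for some $r$, and every menu satisfies

$$\Phi(q(r))=\sum_k\int_{A_k(r)}c_k\,d\mu.\tag{3}$$

*Proof:* See Appendix B. ■

### C. The Auction

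With $n>K$ owners, the VCG auction [26] selects a cheapest assignment for the reported costs. Fix one owner. Let $T_0$ be the least cost at which the others can perform all tasks, and let $T_k$ be their least cost for all tasks except $k$. She is paid

$$r_k=T_0-T_k\tag{4}$$

for option $k$. The optimal total cost is $\min_k(c_k+T_k)$, so she receives a best item of the menu (4), which does not depend on her report. Truthful reporting is thus a dominant strategy and gives nonnegative utility. The auction does not use $\mu$.

Let $P(n)$ be the expected total payment. An owner's utility is $T_0-\min_k(c_k+T_k)$, so the expected total information rent is

$$R(n):=P(n)-C(n)=n\,[C(n-1)-C(n)]\ge0.\tag{5}$$

## IV. Reduction to a One-Dimensional Market

### A. Law of the Auction Menu

We work in slightly greater generality. There are $m\ge2$ options with positive integer capacities $a=(a_k)$, and $n=\sum_ka_k$. For a set $S$ of $n-1$ owners, let $T_k(S)$ be the least cost of assigning them so that only one place, at option $k$, stays empty. The auction is the case $a=(n-K,1,\dots,1)$.

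*Lemma 2:* Let all capacities be $1$, and fix the cost vectors of $m-1+j$ owners, where $j\ge0$. Suppose that for every set $S$ of $m-1$ owners and every $i\notin S$, the quantity $c^i_k+T_k(S)$ has a unique minimizer $k$. Let $b_k(S)$ count the owners outside $S$ whose minimizer is $k$. Then $S\mapsto b(S)$ is a bijection onto the nonnegative integer vectors with sum $j$.

*Proof:* See Appendix C. ■

*Theorem 1 (Dirichlet Law):* Let $\mu$ be tie-free, and compute $T=(T_k)$ from $n-1$ independent owners. Then

$$q(-T)\sim\operatorname{Dir}(a).$$

In particular, the take-up shares of the VCG menu (4) have law $\operatorname{Dir}(n-K,1,\dots,1)$.

*Proof:* First let all capacities be $1$. Draw $m-1+j$ owners. The hypothesis of Lemma 2 holds almost surely, because $\mu$ is tie-free and an owner outside $S$ is independent of $T(S)$.

Fix $b$ with sum $j$. Exactly one set $S$ has $b(S)=b$. By symmetry, it is the set $S_0$ of the first $m-1$ owners with probability $1/\binom{m-1+j}{j}$. On the other hand, given the costs in $S_0$, the vector $b(S_0)$ is multinomial with probabilities $q=q(-T(S_0))$. Equating the two expressions gives

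$$\mathbb E\prod_kq_k^{b_k}=\frac{(m-1)!\,\prod_kb_k!}{(m-1+j)!}.$$

These are the moments of $\operatorname{Dir}(1,\dots,1)$, and moments determine a law on the simplex.

For general $a$, split option $k$ into $a_k$ copies of capacity $1$. To each owner's cost for each copy, add $\eta>0$ times an independent uniform variable on $[0,1]$. The new law is tie-free. By the first part and the aggregation property in Appendix A, the shares, summed over the copies of each option, have law $\operatorname{Dir}(a)$.

The value of $T$ at a copy of $k$ is within $n\eta$ of $T_k$. A new owner almost surely has a unique minimizer of $c_k+T_k$. Hence the summed shares converge to $q(-T)$ as $\eta\to0$. ■

The menu itself depends on $\mu$ in a complicated way. Theorem 1 says that this dependence disappears when the menu is described by the shares it attracts.

### B. Expected Cost

*Theorem 2 (Assignment Formula):* For every $\mu$ with finite mean, the expected least cost of assigning $n$ iid owners to options with capacities $a$ is

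$$n\,\mathbb E\,\Phi(W),\qquad W\sim\operatorname{Dir}(a).\tag{6}$$

*Proof:* Suppose $\mu$ is tie-free. Fix an owner and compute $T$ from the others. Almost surely, every optimal assignment gives her the option $k$ with $c\in A_k(-T)$. By (3), her expected cost given the others is $\Phi(q(-T))$. Apply Theorem 1 and sum over the owners.

For general $\mu$, add independent uniform noise on $[0,\eta]$ to every cost. This makes the law tie-free. It changes the optimal cost by at most $n\eta$ and $\Phi$ by at most $\eta$. Let $\eta\to0$. ■

Thus sampling the owners has exactly the same effect on expected cost as randomizing the quotas in an infinite population. Formula (6) also holds, trivially, when there is one option.

### C. The Equivalent Scalar Market

Return to the options $0,\dots,K$. Let $\xi$ be uniform on the probability simplex of the $K$ tasks, and set

$$\Psi(s)=\mathbb E\,\Phi(1-s,\,s\xi),\qquad0\le s\le1.\tag{7}$$

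By Lemma 1, $\Psi$ is convex and continuous, and $\Psi(0)=0$. Its right derivative $Q$ is therefore nondecreasing and integrable on $(0,1)$, with $\Psi(s)=\int_0^sQ$. Let $F$ be the law with quantile function $Q$.

*Theorem 3 (Scalar Equivalent):* Under Assumptions 1 and 2, let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of $n$ independent draws from $F$. Then

$$C(n)=\sum_{j=1}^K\mathbb E X_{j:n}\quad(n\ge K),\qquad P(n)=K\,\mathbb E X_{K+1:n}\quad(n>K).\tag{8}$$

No other law with finite mean satisfies (8).

*Proof:* For $n>K$, a $\operatorname{Dir}(n-K,1,\dots,1)$ vector can be written as $(1-B,B\xi)$, where $B\sim\operatorname{Beta}(K,n-K)$ is independent of $\xi$. Theorem 2 gives

$$C(n)=n\,\mathbb E\,\Psi(B).\tag{9}$$

Applied without option $0$, it gives $C(K)=K\Psi(1)$. So $\Psi$ determines $C$, and by (5) it determines $P$.

Now consider the market in which each owner has one cost $X\sim F$ for all tasks. There it is optimal in (2) to hire the cheapest fraction $s$, at cost $\int_0^sQ$. This market has the same $\Psi$, and hence the same $C$ and $P$. Its auction hires the $K$ cheapest owners and pays each $X_{K+1:n}$, which proves (8).

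Finally, by (9), $C$ determines $\int_0^1\Psi(s)s^{K-1}(1-s)^j\,ds$ for every $j\ge0$. These integrals determine the continuous function $\Psi$, and therefore $F$. ■

Consequently, any relation among expected costs and VCG payments that holds in all scalar markets holds in all multidimensional ones.

## V. Recruiting in Place of Information

### A. Shape of the Cost Distribution

We use Borell's $\kappa$-concave laws [27], defined in Appendix A, with $-1<\kappa\le1$. The case $\kappa=0$ is log-concavity. It includes Gaussian laws with any covariance, their truncations to convex sets, and products of log-concave densities. The uniform law on a convex body in $\mathbb R^d$ is $(1/d)$-concave, and negative $\kappa$ allows polynomial tails. The property is preserved by affine maps, so in (1) it suffices to assume it for $(\theta,\tau,v)$.

Define

$$\rho(s)=Q(s)-\frac{\Psi(s)}s\ge0.$$

This is the mean rent of a hired owner in the scalar market when the reward is $Q(s)$.

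*Lemma 3:* If $\mu$ is $\kappa$-concave, then $\rho(s)/s^\kappa$ is nondecreasing on $(0,1)$.

*Proof:* See Appendix D. ■

### B. The Recruiting Theorem

For $n<N$, put

$$h_\kappa(n,N)=\sum_{j=n+1}^N\frac1j\prod_{i=j+1}^N\Big(1+\frac\kappa i\Big).\tag{10}$$

For $\kappa=0$ this is $\frac1{n+1}+\dots+\frac1N$. Otherwise it telescopes to $\big[\prod_{j=n+1}^N(1+\kappa/j)-1\big]/\kappa$. In both cases it increases with $N$.

Let $N_\kappa(n)$ be the least $N$ with $h_\kappa(n,N)\ge1$. As $n\to\infty$, the ratio $N_\kappa(n)/n$ tends to $(1+\kappa)^{1/\kappa}$, read as $e$ at $\kappa=0$. Since $h_0(n,N)\ge\ln\frac{N+1}{n+1}$, we also have $N_0(n)\le\lceil en\rceil+2$.

*Theorem 4 (Recruiting Replaces Information):* Under Assumptions 1 and 2, let $\mu$ be $\kappa$-concave and let $K\le n<N$. Then

$$C(n)-C(N)\ \ge\ h_\kappa(n,N)\,[P(N)-C(N)].\tag{11}$$

In particular, $P(N)\le C(n)$ whenever $N\ge N_\kappa(n)$.

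*Proof:* By Theorem 3, we may compute rents in the scalar market. Write the costs of $j>K$ owners as $Q(U_1),\dots,Q(U_j)$, with independent uniform $U_i$. The $(K+1)$th smallest $U_i$, denoted $S_j$, has law $\operatorname{Beta}(K+1,j-K)$. Given $S_j$, the $K$ smaller values are distributed as an ordered uniform sample from $(0,S_j)$. Hence

$$R(j)=K\,\mathbb E\,\rho(S_j).$$

Let $w(s)=\rho(s)/s^\kappa$ and $g_j=\Gamma(j+1)/\Gamma(j+1+\kappa)$. Absorbing $s^\kappa$ into the beta density gives

$$\frac{R(j)}{g_j}=\frac{K\,\Gamma(K+1+\kappa)}{\Gamma(K+1)}\,\mathbb E\,w(\tilde S_j),\qquad\tilde S_j\sim\operatorname{Beta}(K+1+\kappa,\,j-K).$$

The density ratio of $\tilde S_{j+1}$ to $\tilde S_j$ is proportional to $1-s$, so $\tilde S_j$ decreases stochastically in $j$. By Lemma 3, $R(j)/g_j$ is nonincreasing. Now (5) yields

$$C(n)-C(N)=\sum_{j=n+1}^N\frac{R(j)}j\ \ge\ R(N)\sum_{j=n+1}^N\frac{g_j}{j\,g_N}.$$

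Since $g_{i-1}/g_i=1+\kappa/i$, the last sum is $h_\kappa(n,N)$. This proves (11), and the final claim follows from $R(N)\ge0$. ■

With $N_\kappa(n)$ owners, an auction that knows nothing about the costs is thus at least as cheap in expectation as every individually rational way of buying the same tasks from $n$ owners. The result has a counterpart for selling.

*Corollary 1:* Consider $K$ different items and unit-demand bidders whose value vectors are iid, nonnegative, and log-concave. If $n\ge K$ and $N\ge N_0(n)$, the expected VCG revenue with $N$ bidders is at least the expected optimal welfare with $n$ bidders.

*Proof:* With at least $K$ bidders, some optimal allocation assigns every item. Apply Theorem 4 with costs equal to minus the values. ■

### C. Optimality

*Theorem 5 (Exact Threshold):* Let $-1<\kappa\le1$ and $K\le n<N<N_\kappa(n)$. There is a $\kappa$-concave law of bounded nonnegative costs with the following property. Every Bayesian incentive compatible, interim individually rational mechanism that always assigns all tasks among $N$ owners pays more than $C(n)$ in expectation.

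*Proof:* See Appendix E. ■

The worst-case number of recruits therefore depends neither on the number of tasks nor on the number of cost components. Knowing $\mu$ does not reduce it.

### D. Costs Without a Shape Condition

Theorem 3 also gives the exact guarantee for arbitrary nonnegative costs, including discrete types such as those of [1]. Write $Z_{n,p}$ for a binomial variable with parameters $n$ and $p$.

*Corollary 2:* Under Assumptions 1 and 2, let costs be nonnegative and $K\le n<N$. Then $P(N)\le\alpha\,C(n)$, where

$$\alpha=\sup_{0\le p<1}\frac{K\Pr[Z_{N,p}\le K]}{\mathbb E\,(K-Z_{n,p})_+}.$$

This constant is best possible, and $1<\alpha\le N/(N-n)$.

*Proof:* Since $\Psi\ge0=\Psi(0)$, we have $Q\ge0$. By (8),

$$P(N)=\int_0^\infty K\Pr[Z_{N,F(x)}\le K]\,dx,\qquad C(n)=\int_0^\infty\mathbb E\,(K-Z_{n,F(x)})_+\,dx.$$

Comparing the integrands proves the inequality. A scalar cost equal to $0$ with probability $p$, and to $1$ otherwise, attains the ratio at $p$.

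For small $p$, the numerator is $K-O(p^2)$ and the denominator is $K-np+O(p^2)$, so $\alpha>1$. In the two-point market, $C(j-1)-C(j)=p\Pr[Z_{j-1,p}<K]$ is nonincreasing in $j$. Thus (5) gives

$$P(N)\le C(N)+N\,\frac{C(n)-C(N)}{N-n}\le\frac N{N-n}\,C(n).\qquad■$$

Since $\alpha>1$, Theorem 4 needs some shape condition. A condition on each task's cost separately is not enough.

*Proposition 1:* For every integer $L\ge2$, there are $K$ and $\mu$ such that each $c_k$ is uniform on $[0,1]$ and $P(LK)>C(K)$.

*Proof:* See Appendix F. ■

## VI. Performance Evaluation

### A. Required Number of Owners

Table I lists values of $N_\kappa(n)$ obtained from (10). For example, take any list of at most $100$ tasks in the model (1), with $(\theta,\tau,v)$ uniform on a box. An auction among $238$ owners costs no more in expectation than hiring from $100$ owners at their true costs.

TABLE I
OWNERS NEEDED TO MATCH COMPLETE INFORMATION ABOUT $n$ OWNERS

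| Cost law | $n=1$ | $2$ | $5$ | $10$ | $100$ | Limit of $N_\kappa(n)/n$ |
|---|---|---|---|---|---|---|
| Log-concave ($\kappa=0$) | 4 | 7 | 15 | 29 | 273 | $e$ |
| Three parameters, uniform on a convex body ($\kappa=1/3$) | 4 | 6 | 13 | 25 | 238 | $64/27$ |
| One uniform parameter ($\kappa=1$) | 3 | 5 | 11 | 21 | 201 | $2$ |

### B. Comparison With a Known Case

As a check on Theorem 2, take $m$ owners, $m$ tasks, and independent unit exponential costs. Sort the quotas as $q_1\ge\dots\ge q_m$. Put $q_{m+1}=0$, $y_j=j(q_j-q_{j+1})$, and $Y_j=\sum_{i\ge j}y_i$. By memorylessness, the menu with these shares has $r_j-r_{j+1}=j^{-1}\ln(Y_j/Y_{j+1})$, and (3) becomes

$$\Phi(q)=\sum_j\frac{y_j}j-\sum_{j<i}\Big(\frac1j-\frac1i\Big)y_i\ln\frac{Y_j}{Y_{j+1}}.$$

If the unsorted quotas are uniform on the simplex, so is $y$. Then (6) equals

$$\sum_{j=1}^m\frac1j-\sum_{j<i\le m}\frac{1/j-1/i}{m-j+1}.$$

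For $m=2,3,4$ this gives $5/4$, $49/36$, and $205/144$. These agree with the value $\sum_{j\le m}j^{-2}$ proved in [18], [19].

## VII. Conclusion

When DPFL tasks differ in both data size and privacy budget, the data owners can no longer be sorted. For a fixed list of tasks and iid owners, we showed that the market nevertheless has an exact scalar equivalent in expected cost and VCG payment. For log-concave costs, this determines the worst-case worth of complete information: it equals that of enlarging the pool from $n$ to $N_0(n)\approx en$ owners. Our results do not cover task lists that adapt to the reported costs, or owners who take several tasks.

## Appendix A
## Additional Notation

*Definition 1 (Dirichlet Law):* $\operatorname{Dir}(a)$ is the law of $(G_k/\sum_lG_l)_k$, where the $G_k$ are independent gamma variables with shapes $a_k$ and a common scale.

Summing groups of coordinates gives a Dirichlet vector with the summed parameters. The proportions within a group are Dirichlet and independent of the group totals. The law $\operatorname{Dir}(1,\dots,1)$ is uniform on the simplex.

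For $s>0$, let $\varphi_\kappa(s)=(s^\kappa-1)/\kappa$, with $\varphi_0=\ln$. Define the mean $M_\kappa^\lambda(s_0,s_1)$ by

$$\varphi_\kappa(M_\kappa^\lambda(s_0,s_1))=(1-\lambda)\varphi_\kappa(s_0)+\lambda\varphi_\kappa(s_1).$$

It is homogeneous of degree one in $(s_0,s_1)$.

*Definition 2 ($\kappa$-Concavity):* A law $\mu$ is $\kappa$-concave if $\mu(E)\ge M_\kappa^\lambda(\mu(A),\mu(B))$ for all $\lambda\in(0,1)$ and all Borel sets with $\mu(A)\mu(B)>0$ and $E\supseteq(1-\lambda)A+\lambda B$.

We use the following facts from [27].

1) Affine maps and conditioning on convex sets preserve $\kappa$-concavity.
2) A $\kappa$-concave law on $\mathbb R$ is a point mass or has a density.
3) Log-concave densities give $0$-concave laws. The uniform law on a convex body in $\mathbb R^d$ is $(1/d)$-concave.
4) For $\kappa<1$ with $\kappa\ne0$, a density $f$ on an interval gives a $\kappa$-concave law if $f^{\kappa/(1-\kappa)}$ is affine there.

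## Appendix B
## Proof of Lemma 1

Convexity follows by mixing joint laws. To pass from quotas $q$ to $q'$, it suffices to change $J$ on an event of probability $\|q-q'\|_1/2$. Since $\|c\|_\infty$ is integrable, the change in cost tends to zero uniformly with this probability. So $\Phi$ is continuous.

Let $U(r)=\mathbb E\max_k(r_k-c_k)$. Every joint law in (2) satisfies

$$\mathbb E\,c_J=q\cdot r-\mathbb E(r_J-c_J)\ge q\cdot r-U(r),$$

with equality when $J$ is a best item of the menu $r$. Taking $q=q(r)$ proves (3).

If $\mu$ is tie-free, dominated convergence gives $\nabla U(r)=q(r)$. For $q$ with positive entries, $U(r)-q\cdot r$ is unchanged by adding a constant to $r$, and it is at least

$$(\min_kq_k)\,(\max_kr_k-\min_kr_k)-\mathbb E\|c\|_\infty.$$

It therefore has a minimizer, at which $q(r)=q$.

## Appendix C
## Proof of Lemma 2

There are $\binom{m-1+j}{j}$ sets $S$ and equally many vectors $b$. It suffices to show that every $b$ occurs.

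Fix $b$, and consider the transportation problem

$$\min\sum_{i,k}c_k^iy_{ik}\quad\text{subject to}\quad y\ge0,\quad\sum_ky_{ik}=1,\quad\sum_iy_{ik}=b_k+1-\frac1m.$$

Supplies and demands both total $m-1+j$, so it is feasible. Take an optimal vertex $y$, and join owner $i$ to option $k$ when $y_{ik}>0$. This graph is a forest without isolated vertices. By linear programming duality, there is a menu $r$ such that

$$y_{ik}>0\ \Longrightarrow\ c_k^i-r_k=v_i:=\min_l(c^i_l-r_l).\tag{12}$$

*Step 1: The forest is a tree.* A component with option set $J$ contains $\sum_{k\in J}b_k+|J|-|J|/m$ owners. This must be an integer, so $|J|=m$.

*Step 2: Exactly $m-1$ owners are split, each between two options.* Suppose owner $i$ has degree $g\ge2$. Deleting her leaves $g$ components, whose option sets $J_1,\dots,J_g$ partition the options. By mass balance, the amount she sends to component $t$ is congruent to $-|J_t|/m$ modulo $1$. It lies in $(0,1)$, so it equals

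$$1-|J_t|/m.\tag{13}$$

These amounts sum to $g-1$ and also to $1$. Hence $g=2$.

The number of edges in the tree exceeds the number of owners by $m-1$. So the set $S$ of owners of degree two has $m-1$ members. They form the edges of a spanning tree $\mathcal T$ on the options.

*Step 3: Option $k$ has exactly $b_k$ unsplit owners.* By (13), an edge of $\mathcal T$ incident to $k$ sends to $k$ an amount equal to $1/m$ times the number of options on its far side. Every option other than $k$ is on the far side of exactly one such edge. So $S$ sends $(m-1)/m$ to $k$, and the remaining demand $b_k$ is met by owners of degree one.

*Step 4: The menu $r$ is $-T(S)$ up to a constant.* By the definition of $v_i$, every assignment of $S$ to the options other than $k$ costs at least $\sum_{i\in S}v_i+\sum_{l\ne k}r_l$. Root $\mathcal T$ at $k$ and assign each edge to its endpoint farther from the root. By (12), this attains the bound. Thus $T_k(S)+r_k$ does not depend on $k$.

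By (12) and Step 4, an unsplit owner attached to $k$ minimizes $c^i_l+T_l(S)$ at $l=k$. The minimizer is unique by hypothesis, so Step 3 gives $b(S)=b$.

## Appendix D
## Proof of Lemma 3

Fix $\xi$ with positive entries and put $G_\xi(s)=\Phi(1-s,s\xi)/s$. Fix $s_0,s_1,\lambda\in(0,1)$, and let $s_\lambda=M_\kappa^\lambda(s_0,s_1)$. We claim that

$$G_\xi(s_\lambda)\le(1-\lambda)G_\xi(s_0)+\lambda G_\xi(s_1).\tag{14}$$

*Removing ties.* If $\mu$ is a point mass, $G_\xi$ is constant. Otherwise some coordinate $c_j$ is not almost surely constant. Replace $c_k$ by $c_k+\eta kc_j$ for $0\le k\le K$. The new law is $\kappa$-concave. Each difference of two new costs is almost surely constant for at most one $\eta$. By Facts 1 and 2 of Appendix A, the new law is tie-free for all small $\eta>0$. Since $\Phi$ changes by at most $\eta K\,\mathbb E|c_j|$, it suffices to prove (14) for tie-free laws.

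*The tie-free case.* By Lemma 1, there are menus $r^0,r^1$ with shares $(1-s_i,s_i\xi)$ for $i=0,1$. Put $r^\lambda=(1-\lambda)r^0+\lambda r^1$.

For a task $k$ and $t\in(0,1)$, let $z_k^i(t)$ be the $t$-quantile of $c_k$ conditional on $A_k(r^i)$. Put $z_k^\lambda=(1-\lambda)z_k^0+\lambda z_k^1$, and define

$$B_k^i(t)=A_k(r^i)\cap\{c_k\le z_k^i(t)\},\qquad i\in\{0,\lambda,1\}.$$

Since $c_k=c_k-c_0$ has no atoms, $\mu(B_k^i(t))=ts_i\xi_k$ for $i=0,1$. The inequalities defining these sets are jointly linear in $(c,r,z)$, so

$$(1-\lambda)B_k^0(t)+\lambda B_k^1(t)\subseteq B_k^\lambda(t).$$

By $\kappa$-concavity,

$$\mu(B_k^\lambda(t))\ge t\,s_\lambda\xi_k.\tag{15}$$

Letting $t\to1$ shows that $\mu(A_k(r^\lambda))\ge s_\lambda\xi_k$. Let $E_k$ be the part of $A_k(r^\lambda)$ of measure $s_\lambda\xi_k$ on which $c_k$ is smallest. By (15), the $t$-quantile of $c_k$ conditional on $E_k$ is at most $z_k^\lambda(t)$.

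The sets $E_k$ are disjoint. Assigning $E_k$ to task $k$, and everyone else to option $0$, fills the quotas $(1-s_\lambda,s_\lambda\xi)$. Therefore

$$G_\xi(s_\lambda)\le\sum_{k=1}^K\xi_k\int_0^1z_k^\lambda(t)\,dt=(1-\lambda)G_\xi(s_0)+\lambda G_\xi(s_1),$$

where the equality is (3). This proves (14).

Averaging (14) over $\xi$ shows that $\Psi(s)/s$ is a convex function of $\varphi_\kappa(s)$. Its right derivative with respect to $\varphi_\kappa(s)$ is therefore nondecreasing. That derivative is

$$s^{1-\kappa}\Big(\frac{Q(s)}s-\frac{\Psi(s)}{s^2}\Big)=\frac{\rho(s)}{s^\kappa}.$$

## Appendix E
## Proof of Theorem 5

Give each owner the same cost $X=\varphi_\kappa(U)$ for every task, with $U$ uniform on $(0,1)$. This variable is integrable because $\kappa>-1$. Its distribution function $F$ and density $f$ satisfy $F^\kappa=1+\kappa x$ and $f=F^{1-\kappa}$ on the support. For $\kappa=0$, $f(x)=e^x$ on $x<0$. By Appendix A, the cost vector is $\kappa$-concave.

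Here $Q=\varphi_\kappa$, so $\rho(s)=s^\kappa/(1+\kappa)$. The function $w$ in the proof of Theorem 4 is a positive constant, and (11) holds with equality. Thus

$$P(N)-C(n)=[1-h_\kappa(n,N)]\,R(N)>0.$$

Replace $X$ by $X_\delta=\varphi_\kappa(\delta+(1-\delta)U)$. Its law is that of $X$ conditioned on a bounded interval, so it is $\kappa$-concave. As $\delta\to0$, $X_\delta\to X$ in $L^1$. Hence each $C(j)$ converges, and by (5) so does $P(N)$. Fix $\delta>0$ small enough that $P(N)>C(n)$ still holds.

We now use Myerson's payment identity [28] in its procurement form. For iid scalar costs with distribution function $H$ and positive density $H'$ on a bounded interval, the virtual cost is $x+H(x)/H'(x)$. Every Bayesian incentive compatible, interim individually rational mechanism pays in expectation at least the expected sum of the hired owners' virtual costs. Equality holds if the highest type has zero utility.

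For $X_\delta$, the virtual cost is

$$x+\frac{F(x)-\delta}{f(x)}=1+(1+\kappa)x-\delta F(x)^{\kappa-1}.$$

It is increasing because $-1<\kappa\le1$. The VCG auction hires the $K$ owners with the least virtual costs and gives the highest type zero utility. So every mechanism in the theorem pays at least $P(N)>C(n)$.

Finally, add a constant to all costs to make them nonnegative. This raises the least expected payment and $C(n)$ by the same amount.

## Appendix F
## Proof of Proposition 1

Put $\delta=1/(2L)$. With probability $\delta$, an owner is *cheap* and has one cost for all tasks, uniform on $[0,\delta]$. Otherwise she is *ordinary* and has independent costs, uniform on $[\delta,1]$. Each $c_k$ is then uniform on $[0,1]$.

With $K$ owners, let the ordinary owners in turn take their cheapest remaining task, and give the rest to the cheap owners. An ordinary owner facing $j$ tasks has expected cost at most $\delta+1/(j+1)$. Hence

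$$C(K)\le K(\delta-\delta^2/2)+\ln(K+1).$$

With $LK$ owners, fewer than $K$ are cheap with probability $1-o(1)$ as $K\to\infty$. On this event, we claim that every task reward in (4) is at least $\delta$. An assignment attaining $T_0$ uses some ordinary owner. If task $k$ is held by an ordinary owner, dismiss her. If it is held by a cheap owner, move that owner to an ordinary owner's task and dismiss the latter. Either way $T_k\le T_0-\delta$.

Payments are always nonnegative, so $P(LK)\ge K\delta(1-o(1))$. This exceeds $C(K)$ for large $K$.
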